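# ANYTIME ERROR BOUNDS OF SGD IN UNBOUNDED DOMAIN: AN EXACT TEST AND A DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines what the bounded domain assumption is worth to stochastic gradient descent (SGD) when the number of iterations $T$ is not known in advance. On a bounded domain, the learning rate $1/\sqrt t$ with averaging gives the optimal error $\mathcal O(1/\sqrt T)$ for convex Lipschitz problems. We prove that in an unbounded domain, a nonincreasing rate $r_T$ is attained by some bounded learning rate schedule if and only if $\sum_T(Tr_T)^{-2}<\infty$. Even $\sqrt{\log T/T}$ is therefore impossible. The lower bound needs no noise and applies to the best point in the convex hull of the iterates. We also show that the classic bound on the best iterate is tight for every such schedule.

Without noise, the obstruction first appears in dimension three. In the plane, the learning rate $1/\sqrt t$ keeps the iterates bounded and attains $\mathcal O(1/\sqrt T)$. In dimension $d\ge3$, the best iterate of every nonincreasing schedule loses a factor of order at least $(\log T)^{1/2-1/d}$ infinitely often.

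## 1 INTRODUCTION

SGD is usually run without projection, and often without a prescribed stopping time. Either feature alone is harmless. On a bounded domain, the learning rate $\eta_t\propto1/\sqrt t$ is optimal at all times after averaging (Zinkevich, 2003; Nemirovski et al., 2009). In an unbounded domain with known $T$, the learning rate $\eta\propto1/\sqrt T$ gives error $\mathcal O(\log(1/\delta)/\sqrt T)$ with probability $1-\delta$ (Anonymous, n.d.). That paper concludes that boundedness can be dropped at no cost, and its Remark 5.1 asserts the same for $\eta_t\propto1/\sqrt t$.

When both features are present, the standard proof loses a logarithm. One might hope to remove it by a better proof, a better schedule, or a better choice of output. We show that none of these works. Our contributions are as follows.

- The classic upper bound on the error of the best iterate is tight for every bounded schedule (Theorem 5.2). For $\eta_t=1/\sqrt t$, the whole convex hull of the iterates can have error $\Omega(\log T/\sqrt T)$. The remark above therefore fails as a worst-case error bound.
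- We characterize all rates attainable without knowing $T$: they are those with $\sum_T(Tr_T)^{-2}<\infty$ (Theorem 5.3). Necessity holds without noise. Sufficiency holds with noise, with high probability.
- Without noise there is a dimension threshold. The bounded domain assumption is free for $d\le2$ (Theorem 6.1). For $d\ge3$, no nonincreasing schedule gives the best iterate the optimal rate at all times (Theorem 6.3).
- The obstruction extends to AdaGrad-Norm and, with noise, to momentum and Schedule-Free SGD (Section 7).

The dimension-free results are tight up to constants. In a fixed dimension $d\ge3$ we do not have a matching upper bound on the power of $\log T$.

## 2 RELATED WORK

The classic analysis of the subgradient method can be found in Shor (1985) and Nesterov (2004). Square-summable learning rates go back to Robbins & Monro (1951). Guarantees for SGD in unbounded domains were obtained by Anonymous (n.d.), Liu et al. (2023), Liu & Zhou (2024) and Vaidyan et al. (2026). The horizon-free bounds proved in this line of work carry extra factors that grow with $T$. Dual averaging attains $\mathcal O(1/\sqrt T)$ with neither a horizon nor a bounded domain (Nesterov, 2009), so our results separate it from SGD.

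The closest lower bounds concern the *last* iterate. Harvey et al. (2019) showed that it loses a logarithm under $\eta_t=1/\sqrt t$, and Beretta et al. (2026) proved this in dimension one with noise. Jain et al. (2021) removed the logarithm when $T$ is known. Zamani & Glineur (2025) computed exact last-iterate rates. Kornowski & Shamir (2026) proved that no horizon-free schedule makes the last iterate optimal. Cesari & Colomboni (2026) gave sharp last-iterate bounds for constant learning rates in fixed dimension. Those losses come from the choice of output, and on a bounded domain averaging removes them. Our dimension-free lower bound survives every choice of output in the convex hull.

In online learning, Orabona & Pál (2018) showed that mirror descent with a varying learning rate can have linear regret when the diameter is unbounded. Fang et al. (2020) repaired this by pulling the iterates toward the initial point. Those counterexamples change the loss over time, whereas we optimize one fixed function.

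Our first construction uses the device of Nemirovski & Yudin (1983), in which each subgradient reveals a new coordinate. We verify it through convex interpolation inequalities, as in Taylor et al. (2017). Our second construction uses a packing of spherical caps, familiar from the metric entropy of convex sets (Dudley, 1974).

**Notations.** The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change between lines. For a schedule $(\eta_t)$ we write
$$S_T=\sum_{t\le T}\eta_t,\qquad Q_T=\sum_{t\le T}\eta_t^2,\qquad H_T=\sum_{t\le T}\frac{\eta_t}{1+Q_t}.$$

## 3 PRELIMINARIES

We minimize a convex $G$-Lipschitz function $f$ over $\mathbb R^d$. It has a minimizer $x^*$ with $\|x_1-x^*\|\le D$, and $f^*=f(x^*)$. We measure learning rates in units of $D/G$ and errors in units of $GD$, so that $D=G=1$.

**Algorithm 1 (SGD without projection).** For $t=1,2,\dots$, set
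$$x_{t+1}=x_t-\eta_t(g_t+\xi_t),\qquad g_t\in\partial f(x_t).$$

The noise $\xi_t$ has conditional mean zero and norm at most $1$. **Unless noise is mentioned, $\xi_t=0$.**

**Assumption 3.1.** *The schedule is fixed in advance and $0<\eta_t\le1$.*

The bound $1$ is a normalization. If $\sup_t\eta_t=K>1$, apply our lower bounds to $\eta_t/K$ and divide the hard function by $K$.

We take suprema over all such problems in $\mathbb R^d$ and all choices of subgradients to define
$$\mathrm{Best}_d(T)=\sup\ \min_{t\le T}\big(f(x_t)-f^*\big),\qquad \mathrm{Hull}_d(T)=\sup\ \min_{x\in\mathrm{conv}\{x_1,\dots,x_T\}}\big(f(x)-f^*\big).$$
Omitting $d$ means taking the supremum over $d$ as well. A lower bound on $\mathrm{Hull}$ applies to every averaging rule, even one that knows $f$.

Our main tool is Hardy's inequality.

**Lemma 3.2** (Hardy et al., 1952, Theorem 326)**.** *For nonnegative numbers $\kappa_t$,*
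$$\sum_{T\ge1}\Big(\frac1T\sum_{t\le T}\kappa_t\Big)^2\le4\sum_{t\ge1}\kappa_t^2.$$

## 4 CLASSIC CONVERGENCE ANALYSIS

We first recall where boundedness is used. For every $u$, convexity gives
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\eta_t(f(x_t)-f(u))+\eta_t^2\|g_t\|^2.\tag{1}$$
Summing with $u=x^*$ yields
$$\frac1{S_T}\sum_{t\le T}\eta_t(f(x_t)-f^*)\le\frac{1+Q_T}{2S_T}.\tag{2}$$
For $\eta_t=1/\sqrt t$, this is of order $\log T/\sqrt T$. If we also know that $\|x_t-x^*\|\le R$ for all $t$, we can divide (1) by $2\eta_t$ before summing. This gives
$$\frac1T\sum_{t\le T}(f(x_t)-f^*)\le\frac{R^2/2+1}{\sqrt T}.\tag{3}$$

**Remark 4.1.** Bound (2) charges the method for all its past steps, as if they had carried it to distance $\sqrt{Q_T}$. By (1), moving outward requires a nearly optimal function value, which suggests that the best iterate might escape this charge. A lower bound must push the iterates outward and keep all of them suboptimal, using one convex function.

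## 5 ANYTIME ERROR BOUNDS IN ARBITRARY DIMENSION

All proofs are in the Appendix. We begin with the hard instance.

**Lemma 5.1.** *Suppose Assumption 3.1 holds, and let $\varepsilon\in(0,1/2]$. There is a problem in $\mathbb R^{T+1}$ with $f^*=0$ such that $f$ is differentiable at $x_1,\dots,x_T$, with gradients of norm $1$, and*
$$f(x_t)\ge\frac\varepsilon2\Big(1-\frac{2\varepsilon S_{t-1}}{1+Q_{t-1}}\Big)\quad(t\le T),$$
$$f(x)\ge\frac\varepsilon4(1-4\varepsilon H_T)\quad\big(x\in\mathrm{conv}\{x_1,\dots,x_T\}\big).$$

Choosing $\varepsilon$ shows that (2), applied at the best stopping time, cannot be improved for any schedule.

**Theorem 5.2.** *Suppose Assumption 3.1 holds, and let $B_T=\min\{1,\min_{t\le T}(1+Q_t)/S_t\}$. Then*
$$\frac{B_T}{16}\le\mathrm{Best}(T)\le B_T,\qquad \mathrm{Hull}(T)\ge\frac1{64\max\{1,H_T\}}.$$
*For $\eta_t=1/\sqrt t$, both $\mathrm{Best}(T)$ and $\mathrm{Hull}(T)$ are $\Theta(\log T/\sqrt T)$.*

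The summands of $H_T$ are square-summable whatever the schedule is. Hardy's inequality then gives our main result.

**Theorem 5.3.** *Let $(r_T)$ be positive and nonincreasing. The following are equivalent.*

1. *$\displaystyle\sum_{T\ge1}\frac1{(Tr_T)^2}<\infty$.*
2. *Some schedule satisfying Assumption 3.1 has $\mathrm{Hull}(T)=\mathcal O(r_T)$.*
3. *There are such a schedule and a constant $K$ with the following property. For every problem with noise and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f\Big(\frac1{S_T}\sum_{t\le T}\eta_tx_t\Big)-f^*\le K\,r_T\log(e/\delta)\qquad\text{for all }T.$$

*If the series diverges, then for every such schedule there is a single noiseless problem on the Hilbert space $\ell_2$ with*
$$\limsup_{T\to\infty}\ \frac1{r_T}\min_{x\in\mathrm{conv}\{x_1,\dots,x_T\}}\big(f(x)-f^*\big)=\infty.$$

For example, the rate $\sqrt{\log T\,(\log\log T)^\gamma/T}$ is attainable exactly when $\gamma>1$.

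**Remark 5.1.** The Robbins–Monro condition $\sum_t\eta_t^2<\infty$ costs nothing in an unbounded domain. Given any schedule, the new schedule $\eta_t/(1+Q_t)$ has sum of squares at most $1$. By (2), its weighted average has error at most $1/H_T$. Once $H_T\ge1$, this is within a factor $64$ of the worst-case error of the original schedule under any averaging rule.

## 6 ANYTIME ERROR BOUNDS IN FIXED DIMENSION

Lemma 5.1 spends one dimension per step. In the plane, convexity prevents this outward drift for the standard schedule, even though $Q_T\to\infty$.

**Theorem 6.1.** *Let $d\le2$ and $\eta_t=1/\sqrt t$. Then $\sup_t\|x_t-x^*\|\le C$. Consequently, the best iterate and the uniform average have error at most $C/\sqrt T$ for every $T$.*

To move outward, the iterates must oscillate across a narrow valley. The outward drift at each scale is paid for by a decrease in the slope of the valley walls. A planar valley has two walls, and their slopes can decrease only by a bounded total amount.

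In dimension three the cross-section of the valley is a plane, so different scales can use different directions. The next proposition exploits this.

**Proposition 6.2.** *Let $d\ge3$, and let the schedule be nonincreasing and satisfy Assumption 3.1. For even $\tau\ge2$, put $N=2^{18}+\lceil\log_2(1/\eta_\tau)\rceil$ and $a=N^{-2/d}/512$. Then for every $T$,*
$$\mathrm{Best}_d(T)\ge\min\Big\{\frac{a^2\eta_{\tau+1}^2}2,\ \frac{a(Q_\tau-1)}{8S_T}\Big\}.$$

**Theorem 6.3.** *Let $d\ge3$.*

*(a) For $\eta_t=1/\sqrt t$ and $T\ge C$, there is a problem in $\mathbb R^d$ on which each of $x_1,\dots,x_T$, and their uniform average, has error at least $c(\log T)^{1-2/d}/\sqrt T$. On this problem, $\max_{t\le T}\|x_t-x_1\|\ge c(\log T)^{1/2-1/d}$.*

*(b) Every nonincreasing schedule satisfying Assumption 3.1 has*
$$\limsup_{T\to\infty}\frac{\sqrt T\ \mathrm{Best}_d(T)}{(\log T)^{1/2-1/d}}\ge c.$$

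**Remark 6.1.** The constants do not depend on $d$. Dimension $\log\log T$ therefore already forces the full factor $\log T$ in (2) for the standard schedule.

## 7 EXTENSIONS

### 7.1 AdaGrad-Norm and normalized steps

Every gradient seen in Lemma 5.1 has norm exactly $1$. A rule that computes $\eta_t$ from $t$ and $\|g_1\|,\dots,\|g_t\|$ thus follows a fixed schedule on that instance. The lower bounds of Section 5 apply whenever this schedule is bounded. In particular, AdaGrad-Norm, with $\eta_t=(\sum_{s\le t}\|g_s\|^2)^{-1/2}$, has worst-case error $\Omega(\log T/\sqrt T)$ under every averaging rule.

### 7.2 SGD with momentum

Consider a method that queries arbitrary points, receives stochastic gradients $\hat g_s$, and outputs
$$x_T^{\rm out}=x_1-\sum_{s\le T}h_{T,s}\,\hat g_s,\qquad 0\le h_{T,s}\le h_{T+1,s},\tag{4}$$
with deterministic coefficients. This includes heavy-ball momentum, the unprojected Algorithm 2 of Anonymous (n.d.), and Schedule-Free SGD without weight decay (Defazio et al., 2024). With noise, one dimension and a smooth objective are enough for the obstruction.

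**Theorem 7.1.** *Let $(r_T)$ be positive and nonincreasing. Suppose that for each $T$, a method of the form (4) has error at most $r_T$ with probability at least $0.95$, on every $1$-smooth problem in $\mathbb R$ with independent uniform $\pm1$ noise. Then $\sum_T(Tr_T)^{-2}<\infty$.*

Dual averaging avoids this conclusion because its coefficients $h_{T,s}\propto1/\sqrt T$ decrease with $T$.

## 8 CONCLUSION

When the horizon is unknown, the bounded domain assumption changes which rates SGD can attain. Without it, the attainable rates are described by one series test, and no averaging rule enlarges them. Without noise, the loss begins in dimension three.

Two questions remain open. The first is whether the exponents in Theorem 6.3 are optimal, and whether part (b) holds for nonmonotone schedules. The second is which rates are attainable when the learning rate may depend on gradient directions or function values. Our lower bounds do not cover such rules.

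## REFERENCES

Anonymous. High probability error bounds of SGD in unbounded domain. Manuscript under double-blind review, n.d.

G. Beretta, T. Cesari, and R. Colomboni. The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143, 2026.

T. Cesari and R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.

A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

H. Fang, N. Harvey, V. Portella, and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. *ICML*, 2020.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

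N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *SIAM J. Optim.*, 2021.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

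Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.

F. Orabona and D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 2018.

H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.

N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

K. K. T. Vaidyan, A. Alacaoglu, and M. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# APPENDIX

## A FACTS AND LEMMAS

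In this section $\eta_t=1/\sqrt t$, $x^*=0$ and $f^*=0$.

**Fact A.1.** *We have $\eta_tS_t\le2$, and $\sum_{t:\eta_t\ge\theta}\eta_t\le2/\theta$ for $\theta>0$.*

Both statements follow from $S_t\le2\sqrt t$.

**Lemma A.2.** *Let $K$ be closed and convex, with $f\le\beta$ on $K$. If $\mathrm{dist}(x_t,K)>\mathrm{dist}(x_{t-1},K)$, then $f(x_t)\le\beta+3\eta_t$.*

*Proof.* Apply (1) at time $t-1$, with $u$ the projection of $x_{t-1}$ onto $K$. It gives $f(x_{t-1})\le\beta+\eta_{t-1}/2$. One step increases $f$ by at most $\eta_{t-1}$, and $\eta_{t-1}\le2\eta_t$. □

**Lemma A.3.** *Suppose $f\le9\eta_s$ on a ball with radius $r\ge1$ and center $z$, where $\|z\|\le R$. Then $\|x_s\|^2\le1+((R+1)^2+36)/r$.*

*Proof.* The subgradient inequality at $z+rg_t/\|g_t\|$ gives $\langle g_t,x_t-z\rangle\ge r\|g_t\|-9\eta_s$. This also holds if $g_t=0$. Since $\eta_t\|g_t\|\le1\le r$,
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-r\eta_t\|g_t\|+18\eta_s\eta_t.$$
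Hence $\sum_{t<s}\eta_t\|g_t\|\le((R+1)^2+36)/r$. Finally, (1) gives $\|x_s\|^2\le1+\sum_{t<s}\eta_t\|g_t\|$. □

## B PROOFS FOR SECTION 5

### Proof of Lemma 5.1

**The trajectory.** Let $e_0,\dots,e_T$ be an orthonormal basis. Start from $x_1=e_0$ and $\psi_1=1/\varepsilon$, and define
$$\varphi_t=\frac{\|x_t\|^2}{\psi_t},\qquad b_t=\sqrt{1-\frac{\varphi_t}{\psi_t}},\qquad g_t=\frac{x_t}{\psi_t}+b_te_t,\qquad\lambda_t=1-\frac{\eta_t}{\psi_t},$$
$$x_{t+1}=x_t-\eta_tg_t=\lambda_tx_t-\eta_tb_te_t,\qquad\psi_{t+1}=\psi_t+\frac{\eta_t^2b_t^2}\varepsilon.$$
Then $x_t\in\mathrm{span}(e_0,\dots,e_{t-1})$, so $\|g_t\|=1$ and $\langle g_t,x_t\rangle=\varphi_t$. Since $\psi_t\ge2$, we have $\lambda_t\in[1/2,1)$. Moreover,
$$\varphi_{t+1}=\frac{\psi_t\cdot\lambda_t^2\varphi_t+(\psi_{t+1}-\psi_t)\cdot\varepsilon}{\psi_{t+1}}$$
is a convex combination of $\lambda_t^2\varphi_t$ and $\varepsilon$. Induction from $\varphi_1=\varepsilon$ gives
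$$0<\lambda_t^2\varphi_t\le\varphi_{t+1}\le\varepsilon,\qquad b_t^2\ge1-\varepsilon^2\ge\tfrac34.\tag{5}$$
In particular, the recursion is well defined. Using $\eta_t\le1$, we also get
$$\tfrac12(1+Q_t)\le1+\tfrac34Q_{t-1}\le\varepsilon\psi_t\le1+Q_{t-1}.\tag{6}$$

**The function.** Let $f=\max\{0,\ell_0,\ell_1,\dots,\ell_T\}$, where
$$\ell_0(x)=\frac\varepsilon2\Big(\langle e_0,x\rangle-\frac12\Big),\qquad\ell_t(x)=\langle g_t,x\rangle-\frac{\varphi_t}2\quad(t\ge1).$$
This function is convex and $1$-Lipschitz, and $f(0)=0=f^*$. We claim that $\ell_t$ is the only active piece at $x_t$. Its value there is $\varphi_t/2>0$.

For $s>t$, we have $x_t\perp e_s$ and $\psi_s>\psi_t$. Therefore
$$\ell_s(x_t)=\frac{2\langle x_s,x_t\rangle-\|x_s\|^2}{2\psi_s}\le\frac{\|x_t\|^2}{2\psi_s}<\frac{\varphi_t}2.$$

For $1\le s<t$, put $\Lambda=\lambda_s\cdots\lambda_{t-1}$. The projection of $x_t$ onto $\mathrm{span}(e_0,\dots,e_s)$ is $(\Lambda/\lambda_s)x_{s+1}$. Also $\langle g_s,x_{s+1}\rangle=\lambda_s\varphi_s-\eta_sb_s^2$. By (5),
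$$\ell_s(x_t)<\big(\Lambda-\tfrac12\big)\varphi_s\le\tfrac12\Lambda^2\varphi_s\le\tfrac12\varphi_t.$$

Finally, $\langle e_0,x_t\rangle=\lambda_1\cdots\lambda_{t-1}$, so the same estimate gives $\ell_0(x_t)\le\varphi_t/4$. This proves the claim. Algorithm 1 therefore produces exactly this trajectory.

**The errors.** We have
$$\|x_t\|^2=1+Q_{t-1}-2\sum_{s<t}\eta_s\varphi_s\ge1+Q_{t-1}-2\varepsilon S_{t-1}.$$
Since $f(x_t)=\|x_t\|^2/(2\psi_t)$, the first bound follows from (6).

Again by (6), $\langle e_0,x_t\rangle\ge1-\sum_{s<t}\eta_s/\psi_s\ge1-2\varepsilon H_T$. This linear inequality holds on the whole convex hull. The second bound now follows from $f\ge\ell_0$. □

### Proof of Theorem 5.2

The upper bound follows from $f(x_1)-f^*\le1$ and from (2), applied at each $t\le T$. For the lower bounds, apply Lemma 5.1 with $\varepsilon=B_T/4$ and with $\varepsilon=1/(8\max\{1,H_T\})$, respectively.

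For $\eta_t=1/\sqrt t$ we have $Q_t\ge\log t$. Splitting the sum at $t=\sqrt T$ gives $H_T\le2T^{1/4}+4\sqrt T/\log T$. Hence $\mathrm{Hull}(T)=\Omega(\log T/\sqrt T)$. Bound (2) and $\mathrm{Hull}\le\mathrm{Best}$ finish the proof. □

### Proof of Theorem 5.3

**2 implies 1.** Let $\kappa_t=\eta_t/(1+Q_t)$. Then
$$\sum_t\kappa_t^2\le\sum_t\Big(\frac1{1+Q_{t-1}}-\frac1{1+Q_t}\Big)\le1.$$
Put $L_T=1/(64\max\{1,H_T\})$. Lemma 3.2 gives
$$\sum_T(TL_T)^{-2}\le64^2\big(\pi^2/6+4\big).\tag{7}$$
Since $L_T\le\mathrm{Hull}(T)=\mathcal O(r_T)$, statement 1 follows.

**1 implies 3.** Take $\eta_t=\gamma/(t\,r_{2t})$. This sequence is square-summable, so we can choose $\gamma>0$ with $\sum_t\eta_t^2\le1$. The terms with $T/2\le t\le T$ give $S_T\ge\gamma/(2r_T)$.

The rest is a standard stopping argument. Define
$$V_t=\|x_{t+1}-x^*\|^2+2\sum_{s\le t}\eta_s(f(x_s)-f^*),\qquad M_t=2\sum_{s\le t}\eta_s\langle\xi_s,x^*-x_s\rangle.$$
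Expanding the square and using $\|g_s+\xi_s\|\le2$ gives $V_t\le5+M_t$.

Let $v=10+32\log(1/\delta)$, and stop the martingale $M$ when $V_t$ first exceeds $v$. The stopped increments are bounded by $2\eta_s\sqrt v$. If stopping occurs, then $M_t\ge v/2$. By the maximal Azuma–Hoeffding inequality, this has probability at most $e^{-v/32}\le\delta$. Otherwise, convexity bounds the error of the weighted average by $v/(2S_T)\le vr_T/\gamma$ for every $T$.

**3 implies 2.** Take zero noise.

**A single problem.** If the series diverges, (7) implies $\limsup_T L_T/r_T=\infty$. Choose increasing times $T_k$, $k\ge1$, with $L_{T_k}\ge8^kr_{T_k}$. Let $f_k$ be the instance of Lemma 5.1 whose hull error at time $T_k$ is at least $L_{T_k}$. On the orthogonal sum of their spaces, define
$$f(x)=\sum_{k\ge1}4^{-k}f_k(2^kx^{[k]}),\qquad x_1^{[k]}=2^{-k}e_0.$$
This function is $1$-Lipschitz and minimized at $0$, and $\|x_1\|\le1$. Each rescaled block $2^kx^{[k]}$ runs Algorithm 1 on $f_k$ with the original schedule. All summands are nonnegative, so the hull error at time $T_k$ is at least $4^{-k}L_{T_k}\ge2^kr_{T_k}$. □

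## C PROOFS FOR SECTION 6

### Proof of Theorem 6.1

We may assume $d=2$, $x^*=0$ and $f^*=0$. Let $T$ be a time with $R:=\|x_T\|>\|x_t\|$ for all $t<T$, and suppose $R\ge16$. We show that $R\le C$. The error bounds then follow from (3).

Choose orthonormal coordinates $(y,w)$ with $x_T=(R,0)$, and let $J$ be the segment from $0$ to $x_T$. Lemma A.2 with $K=\{0\}$, together with convexity, gives
$$f\le\beta:=3\eta_T\ \text{ on }J,\qquad\beta S_T\le6.$$

**Step 1: there is $s_0<T$ with $y_{s_0}\le1$ and $|w_t|\le CR^{3/4}$ for $s_0\le t\le T$.**

Let $\rho=\max_{t\le T}\mathrm{dist}(x_t,J)$. If $\rho\le\sqrt R$, take $s_0=1$.

Otherwise, let $s$ be the first time at which $\rho$ is attained. Then $s\ge2$, and Lemma A.2 gives $f\le6\eta_s$ on $K=\mathrm{conv}(J\cup\{x_s\})$. Let $s'$ be the first maximizer of $\mathrm{dist}(x_t,K)$ over $s\le t\le T$. Either $s'=s$ or Lemma A.2 applies, so $f(x_{s'})\le9\eta_s$. Put $W=\max\{|w_s|,|w_{s'}|\}$.

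Suppose $W\ge\sqrt R$. Then $f\le9\eta_s$ on a triangle with base $J$, height $W$ and perimeter at most $4R$. Its inradius is at least $W/4\ge1$. Lemma A.3 gives $\rho^2\le\|x_s\|^2\le CR^{3/2}$, so $s_0=1$ works.

Suppose instead $W<\sqrt R<\rho$. Then $y_s<0$ and $y_s\le-\rho+W$, while $-\rho\le y_{s'}\le R$. The set $K$ lies in the strip $|w|\le W$ and contains a point with each first coordinate in $[y_s,R]$. Hence $\mathrm{dist}(x_{s'},K)\le3W$. It follows that $|w_t|\le4W$ for $s\le t\le T$, so $s_0=s$ works.

**Step 2: crossing the middle third of $J$.**

Let $t_0$ be the last time in $[s_0,T]$ with $y_t<R/3$. Let $t_1$ be the first later time with $y_t>2R/3$, and let $I=\{t_0+1,\dots,t_1-1\}$. For $t\in I$, write $g_t=(g_t^y,g_t^w)$ and define
$$\ell_t(x)=f(x_t)+\langle g_t,x-x_t\rangle,\qquad\Delta_t=\beta-\ell_t(y_t,0)=\beta-f(x_t)+g_t^ww_t.$$
The affine function $\beta-\ell_t$ is nonnegative on $J$ and equals $\Delta_t$ at a point of the middle third. Therefore
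$$0\le\beta-\ell_t\le3\Delta_t\ \text{ on }J,\qquad|g_t^y|\le\frac{3\Delta_t}R,\qquad g_t^ww_t\ge\Delta_t-\beta.\tag{8}$$
The last inequality uses $f\ge0$. Since $y_{t_1}-y_{t_0+1}\ge R/3-1$, we obtain
$$\frac R3\Big(\frac R3-1\Big)\le\sum_{t\in I}\eta_t\Delta_t.\tag{9}$$
Times with $\Delta_t<2\beta$ contribute at most $12$ to this sum. We split the other times into two classes.

**Step 3: times with $\Delta_t\ge2\beta$ and $|w_t|\le3\eta_t$.**

Consider $w_t\ge0$; the other sign is symmetric. For $\epsilon\ge\beta$, define
$$\sigma(\epsilon)=\sup\{\partial_w\ell:\ \ell\text{ affine},\ \ell\le f\text{ on }\mathbb R^2,\ \ell\ge\beta-\epsilon\text{ on }J\}.$$
The zero function is admissible and $f$ is $1$-Lipschitz. Thus $\sigma$ is nondecreasing with values in $[0,1]$.

By (8), $g_t^w\le\sigma(3\Delta_t)$. By the definition of $\sigma$, we have $f(x_t)\ge\beta-\Delta_t/2+\sigma(\Delta_t/2)w_t$. Substituting both into the definition of $\Delta_t$ gives
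$$\Delta_t\le6\eta_t\big(\sigma(3\Delta_t)-\sigma(\Delta_t/2)\big).$$

For $j\ge1$, put $\gamma_j=\sigma(2^{j+3}\beta)-\sigma(2^{j-1}\beta)$, so that $\sum_j\gamma_j\le4$. If $2^j\beta\le\Delta_t<2^{j+1}\beta$, then $\gamma_j>0$ and $\eta_t\ge2^j\beta/(6\gamma_j)$. By Fact A.1, these times contribute at most $24\gamma_j$ to (9). Summing over $j$ and both signs gives at most $192$.

**Step 4: times with $\Delta_t\ge2\beta$ and $|w_t|>3\eta_t$.**

Let $U_t=(w_t^2-4\eta_t^2)_+$ and $U_t'=(w_{t+1}^2-4\eta_t^2)_+$. If $|w_t|\le\eta_t$, then $U_t'=0$. Otherwise
$$w_{t+1}^2-w_t^2=-\eta_tg_t^ww_t\,\big(2-\eta_tg_t^w/w_t\big),$$
and the last factor lies in $[1,3]$. By (8), $U_t'\le U_t+3\beta\eta_t$ for every $t\in I$.

For times in the present class, $|w_{t+1}|\ge2\eta_t$ and $g_t^ww_t\ge\Delta_t/2$. Hence $U_t'\le U_t-\eta_t\Delta_t/2$.

At all times, $U_{t+1}\le U_t'+4(\eta_t^2-\eta_{t+1}^2)$. Summing over $I$ shows that this class contributes at most $2(w_{t_0+1}^2+18+4)$. By Step 1, this is at most $CR^{3/2}$.

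Thus (9) gives $R(R-3)\le CR^{3/2}$, and $R\le C$. □

### Proof of Proposition 6.2

We write points as $(y,w)\in\mathbb R\times\mathbb R^{d-1}$. Up to time $\tau$, the iterates will alternately leave the axis $w=0$ and return to it. Each return increases $y$.

**One direction for each scale.** Let $\alpha=N^{-1/d}/2$. Take a maximal $\alpha$-separated set $z_0,\dots,z_{n-1}$ in the ball of radius $1/2$ in $\mathbb R^{d-2}$. Comparing volumes gives $n\ge N^{1-2/d}$. Define
$$u_i=\big(\sqrt{1-\|z_i\|^2},\,z_i\big),\qquad\mu_k=\frac12-\frac k{4N},\qquad v_k=\mu_k\,u_{k\bmod n}\quad(0\le k<N).$$
Let $e$ be the first basis vector of $\mathbb R^{d-1}$. Then $1/4\le\mu_k\le1/2$, $\langle v_k,e\rangle\ge1/5$ and $\langle v_j,v_k\rangle\ge0$. Moreover,
$$\langle v_k-v_j,v_k\rangle\ge4a\quad(j>k),\qquad\langle v_j-v_k,v_k\rangle\le a(k-j)\quad(j<k).\tag{10}$$

For the first inequality, suppose first that $j\equiv k\pmod n$. The left side is then $\mu_k(\mu_k-\mu_j)\ge n/(16N)\ge4a$. Otherwise it is at least $\mu_k^2\alpha^2/2\ge4a$.

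For the second inequality, the left side is at most $\mu_k(\mu_j-\mu_k)\le(k-j)/(8N)$. We have $1/(8N)\le a$ because $N^{1-2/d}\ge64$.

**The function.** For even $t\le\tau$, define $k(t)$ by $2^{-k(t)-1}<\eta_t\le2^{-k(t)}$, so that $0\le k(t)<N$. Put
$$R^2=a\sum_{t\le\tau,\ t\text{ even}}\eta_t2^{-k(t)},\qquad\varepsilon=\min\Big\{a^2\eta_{\tau+1}^2,\ \frac{R^2}{2S_T}\Big\}.$$
Because the schedule is nonincreasing, $R^2\ge a(Q_\tau-1)/2$.

Set $p_t=(\eta_{t+1}/\eta_t)v_{k(t+1)}$ for odd $t<\tau$, and $p_{\tau+1}=ae$. Let $f$ be the maximum of $0$, $\varepsilon y/R$, and the affine functions
$$m_t(y,w)=\varepsilon-\langle p_t,w\rangle,\qquad\ell_k(y,w)=\langle v_k,w\rangle-a2^{-k}(1+y/R).$$
Here $t\le\tau+1$ is odd, and $k$ ranges over the values $k(2),k(4),\dots,k(\tau)$.

For these $k$ we have $(a2^{-k}/R)^2\le2a$. Also $\varepsilon\le\sqrt a\,\eta_\tau\le R$. Hence $f$ is $1$-Lipschitz.

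**Active pieces.** Let $0\le y\le R$.

(i) At $(y,0)$, every $m_t$ is active and $f=\varepsilon$.

(ii) At $(y,\eta_tv_k)$, with $t\le\tau$ even and $k=k(t)$, the piece $\ell_k$ is active. Indeed, (10) gives
$$\ell_k-\ell_j\ge4a\eta_t-2a2^{-k}\ge0\qquad(j>k),$$
$$\ell_k-\ell_j\ge a2^{-k}\big(2^{k-j}-1-(k-j)\big)\ge0\qquad(j<k).$$
All remaining pieces are at most $\varepsilon$, while $\ell_k\ge\eta_t/16-4a\eta_t\ge\varepsilon$.

(iii) At $(y,w^\circ)$, where $w^\circ=a\eta_{\tau+1}e$, we have $f=\varepsilon y/R$. Each $\ell_k$ is negative there because $2^{-k}\ge\eta_\tau$. Each $m_t$ is nonpositive because
$$\langle p_t,w^\circ\rangle\ge\min\{\eta_\tau/5,\ a\}\cdot a\eta_{\tau+1}\ge\varepsilon.$$
In particular, $(0,w^\circ)$ is a minimizer of norm at most $1$, and $f^*=0$.

**The trajectory.** Start at $x_1=0$. At an odd time $t<\tau$, choose the subgradient $\nabla m_t$. This moves $w$ from $0$ to $\eta_{t+1}v_{k(t+1)}$. At an even time $t\le\tau$, choose $\nabla\ell_{k(t)}$. This returns $w$ to $0$ and increases $y$ by $a\eta_t2^{-k(t)}/R$.

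The increases sum to $R$. So (i) and (ii) justify all these choices, and $x_{\tau+1}=(R,0)$.

Next choose $\nabla m_{\tau+1}$, which leads to $(R,w^\circ)$. From then on choose $(\varepsilon/R,0)$. Up to time $T$, the coordinate $y$ decreases by at most $\varepsilon S_T/R\le R/2$, so (iii) justifies these choices. Every iterate up to time $T$ has $f(x_t)\ge\varepsilon/2$. □

### Proof of Theorem 6.3

**(a)** Use the preceding instance with $\tau=2\lceil T^{1/4}\rceil$. Then $N\le C\log T$ and $R^2\ge c(\log T)^{1-2/d}$. For $T\ge C$, the minimum defining $\varepsilon$ is attained by its second term. This gives the bounds on the errors of the iterates and on their distance from $x_1$.

All iterates have $y_t\ge0$, and at least half have $y_t\ge R/2$. Since $f\ge\varepsilon y/R$, the uniform average has error at least $\varepsilon/4$.

**(b)** We first record two bounds that hold already in dimension one:
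$$\mathrm{Best}_d(T)\ge\min\Big\{\frac12,\frac1{4S_T}\Big\},\qquad\mathrm{Best}_d(T)\ge\frac{\eta_T}2.\tag{11}$$
For the first, take $x_1=1$ and $f(x)=\min\{1,1/(2S_T)\}|x|$.

For the second, take $f(x)=|x|$. Define $z_T=\eta_T/2$ and $z_t=\eta_t-z_{t+1}$. Backward induction gives $\eta_T/2\le z_t\le\eta_t-\eta_T/2$. The run started at $z_1$ is then $x_t=(-1)^{t-1}z_t$.

Now let $h(T)=\theta(\log T)^{1/2-1/d}$, where $\theta\le1$ is a small absolute constant. Suppose that $\mathrm{Best}_d(T)\le h(T)/\sqrt T$ for all large $T$. By (11),
$$Q_T=\mathcal O(\log^2T),\qquad S_T\ge\frac{\sqrt T}{4h(T)}\quad\text{for large }T.\tag{12}$$
Since $S_{t^3}\le t+t^3\eta_t$, it follows that $\eta_t\ge t^{-2}$ for large $t$.

Take a large even $\tau$ and any $T\ge\tau^{10}$. In Proposition 6.2 we have $N\le4\log\tau$, and the first term of the minimum exceeds $h(T)/\sqrt T$. The second term must therefore be at most $h(T)/\sqrt T$. Together with (12), this gives
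$$S_T\ge\frac{c\,\rho(\tau)\sqrt T}{h(T)},\qquad\text{where }\rho(\tau)=\max\Big\{1,\frac{Q_\tau}{(\log\tau)^{2/d}}\Big\}.$$
Apply Lemma 3.2 to the first $\tau^{20}$ learning rates:
$$4Q_{\tau^{20}}\ge\sum_{T=\tau^{10}}^{\tau^{20}}\frac{S_T^2}{T^2}\ge c\,\theta^{-2}\rho(\tau)^2(\log\tau)^{2/d}.$$
For small enough $\theta$, this yields $\rho(\tau^{20})\ge2\rho(\tau)^2$. Iterating gives $\rho(\tau^{20^n})\ge2^{2^n-1}$. But (12) gives $\rho(\tau^{20^n})=\mathcal O(400^n)$, a contradiction. □

## D PROOFS FOR SECTION 7

### Proof of Theorem 7.1

Write $h_T=(h_{T,s})_s$, padded with zeros, and let $\rho_T^2=1+\|h_T\|_2^2$. Take
$$x_1=1,\qquad f(x)=\nu\big(\sqrt{1+x^2}-1\big),\qquad\nu=\min\Big\{1,\frac{\rho_T}{4\|h_T\|_1}\Big\}.$$
The variable $Z=-\sum_sh_{T,s}\xi_s$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\|h_T\|_2/2]\ge3/32>0.05$.

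Since $|f'|\le\nu$, on this event
$$x_T^{\rm out}\ge1+Z-\nu\|h_T\|_1\ge\rho_T/4.$$
For $x\ge1/4$ we have $f(x)\ge\nu x/9$. Hence $r_T\ge\nu\rho_T/36$, and
$$\frac1{r_T}\le36+144\,\frac{\|h_T\|_1}{\rho_T^2}.\tag{13}$$

Let $q_0=h_1$ and $q_k=h_{2^k}-h_{2^{k-1}}$ for $k\ge1$. The vector $q_k$ is nonnegative and has at most $2^k$ nonzero entries. With the convention $\rho_{1/2}=1$, nonnegativity gives $\|q_k\|_2^2\le\rho_{2^k}^2-\rho_{2^{k-1}}^2$.

The numbers $\kappa_k=\|q_k\|_2/\rho_{2^k}^2$ therefore satisfy $\sum_k\kappa_k^2\le1$, by the telescoping used for (7). By Cauchy–Schwarz and the monotonicity of $\rho_T$,
$$2^{-k/2}\,\frac{\|h_{2^k}\|_1}{\rho_{2^k}^2}\le\sum_{j\le k}2^{-(k-j)/2}\kappa_j.$$
The right side is the convolution of a summable sequence with a square-summable one, so it is square-summable. By (13), $\sum_k2^{-k}r_{2^k}^{-2}<\infty$. Since $(r_T)$ is nonincreasing, this implies $\sum_T(Tr_T)^{-2}<\infty$. □
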